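# Hamiltonian Monte Carlo with reflections from any point of a polytope: mixing bounds for uniform and centered isotropic Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chevallier, Pion and Cazals proved that Hamiltonian Monte Carlo (HMC) with boundary reflections is uniformly ergodic, but estimated the mixing time only for the cube. We make their theorem quantitative for every polytope and for the targets of their volume algorithm: the uniform distribution, and isotropic Gaussians centered in the polytope. Travel times are at most of the order of the Gaussian's standard deviation, and the cap on reflections is assumed large enough.

We obtain three results. First, the mixing time from the worst starting point depends only logarithmically on the number of reflections per step. Second, we bound this number. For a polytope of $\mathbb R^n$ with $m$ facets, diameter $D$ and inradius $r$, the uncapped walk with uniform target and travel times up to $D$ then mixes from every point in $O(n\log(mD/r))$ steps. Third, we settle the conjecture of these authors on the mixing time in the cube. It is false as stated, and becomes true after adding the logarithm of the Gaussian parameter.

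**Key-words:** HMC, polytope, uniform ergodicity, mixing time, billiards, relative entropy

# 1 Introduction

## 1.1 Sampling a polytope from an arbitrary starting point

**HMC with reflections.** The volume algorithm of Cousins and Vempala [2] samples a sequence of isotropic Gaussians, restricted to a polytope and centered inside it. Chevallier, Pion and Cazals [1], building on [3, 4], proposed to do so with Hamiltonian trajectories which bounce on the facets.

Their main result [1, Theorem 4] concerns a bounded convex domain and a potential with bounded gradient. It shows that the whole domain is a *small set*, so that the walk converges geometrically, uniformly in the starting point. The dependence of the rate on the dimension is not estimated. For the cube and a fixed Gaussian, they obtain a mixing time $O(\log n)$ [1, Theorem 5], and conjecture that this bound is uniform over all Gaussians.

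**Quantitative bounds.** Later analyses assume an initial distribution which is already spread out. Chalkis et al. [6] treat a discretized reflective HMC from a warm start. Eberle and Lörler [7] obtain the optimal order of the $L^2$ relaxation time of randomized HMC in smooth convex domains. Liu et al. [8] derive from it a sampler for warm starts.

Without boundaries, sharp entropy decay was proved by Lu [9] for Langevin dynamics, and by Monmarché and Wang [10] and Mitra et al. [11] for randomized HMC. None of these bounds applies to a Dirac mass, whose divergence from the target is infinite. For hit-and-run also, the bounds of [12, 13] involve the distance from the starting point to the boundary, or an initial divergence.

Starting from a point is a real difficulty for HMC. One step may involve a great many reflections, and a convex mirror can focus the trajectories issued from a point.

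**Counting reflections.** Sinai [14] proved that the number of reflections in a polyhedral angle is bounded. The explicit bounds of [15, 16] have the number of walls in the exponent. Burago and Ivanov [17] constructed almost orthogonal cones of $\mathbb R^n$ admitting $2^n-1$ reflections.

**Remark 1.** *The letters $C$ and $c$ denote positive universal constants. Mixing times count steps of the walk, as in [1, Theorem 5], and not calls to the oracle.*

## 1.2 Contributions

The target is proportional to $e^{-\omega^2|q|^2/2}$, with $\omega\ge0$, on a polytope whose closure contains the origin. Travel times are uniform in $[0,T]$, with $\omega T\le\sqrt2$. This covers the targets and travel times of [1, Section 3].

1. In Section 2, we prove our main result, Theorem 2. Suppose that, from every point, a step rarely has more than $N$ reflections (Definition 2), and that the cap is at least $N$. Then $P^k(x,\cdot)\ge(1-\epsilon)\pi$ for **every** $x$ as soon as
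$$k\ \ge\ C\Big[\log(nN\log m)+\kappa\log\frac{2+D/T}{\epsilon}\Big].$$
The factor $\kappa$ is at most $3$ for a suitable $T$. The distance from $x$ to the boundary plays no role.

2. We bound the number of reflections with the dimension in the exponent, instead of the number of facets (Theorem 1). In Section 3.1, this gives the mixing time $O\big(n\log(mD/r)+\log((2+\omega D)/\epsilon)\big)$ in every polytope, for the uncapped walk with $T=\min(D,\sqrt2/\omega)$. We know of no earlier polynomial bound for this walk from an arbitrary point of a general polytope.

3. In Section 3.2, we prove the bound $O(\log(n(1+a)/\epsilon))$ for the Gaussian $e^{-a|q|^2}$ in the cube, with the travel times of [1] and any cap $M\ge Cn$. We show that the term $\log(1+a)$, absent from the conjecture of [1], is necessary.

Our hypotheses are narrower than those of [1, Theorem 4]. Some restriction is unavoidable: Section 3.3 gives a curved convex domain in which the walk of [1] needs exponentially many steps.

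# 2 Hamiltonian Monte Carlo with reflections in a polytope

Let $n\ge2$, and let
$$K=\{q\in\mathbb R^n:\ \langle\nu_i,q\rangle<b_i,\ 1\le i\le m\},\qquad |\nu_i|=1,\quad b_i\ge0,$$
be a polytope with $m$ facets and diameter $D$, which contains a ball $B(o,r)$. Set $U(q)=\omega^2|q|^2/2$, and let $\pi=Z^{-1}e^{-U}1_K\,dq$ be the target probability measure. The case $\omega=0$ is the uniform distribution. In that case $\sin(\omega t)/\omega$ and $\tan(\omega t)/\omega$ both mean $t$.

## 2.1 The random walk

Inside $K$, a trajectory solves $\dot q=p$, $\dot p=-\omega^2q$. A contact with the boundary is *regular* if it is transversal and occurs in the relative interior of a facet $i$. The momentum then becomes $p-2\langle p,\nu_i\rangle\nu_i$. A trajectory is not continued past a contact which is not regular. Its *itinerary* is the sequence of facets that it hits.

**Algorithm.** Fix $T>0$ with $\omega T\le\sqrt2$, and a cap $M\in\mathbb N\cup\{\infty\}$. One step from $x\in K$ is as follows.

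1. Draw $L\sim\mathrm{unif}(0,T)$ and $p\sim\mathcal N(0,I_n)$ independently.
2. If the trajectory from $(x,p)$ exists up to time $L$, has at most $M$ reflections and ends in $K$, move to its endpoint. Otherwise stay at $x$.

We write $P_M$ for this kernel. We use the following facts from [1, Section 2.2], whose proofs also apply to $M=\infty$. The reflected flow is time reversible, and preserves the energy and the Lebesgue measure of phase space. The kernel $P_M$ is reversible with respect to $\pi$.

Since $|q|\le D$ on $K$, conservation of energy gives
$$|p(t)|\le|p(0)|+\omega D.\tag{1}$$

## 2.2 Geometry of the trajectories

We first remove the force with the classical lens transform [18]. For $t\ge0$ with $\omega t\le3/2$, let
$$s=\frac{\tan\omega t}{\omega},\qquad y=\frac{q}{\cos\omega t},\qquad g(s)=\sqrt{1+\omega^2s^2}=\frac1{\cos\omega t}.$$
The function $g$ is convex, and $g'(s)=\omega\sin\omega t$.

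**Lemma 1.** *The path $s\mapsto y$ is piecewise affine, with successive velocities $w_0=p(0),w_1,\dots$. If reflection $j$ occurs at $(s_j,y_j)$ on facet $i_j$, then for some $\lambda_j>0$,*
$$\langle\nu_{i_j},y_j\rangle=b_{i_j}g(s_j),\qquad w_{j-1}-w_j=\lambda_j\nu_{i_j},\qquad \Big\langle\nu_{i_j},\frac{w_{j-1}+w_j}2\Big\rangle=b_{i_j}g'(s_j).\tag{2}$$

*Proof.* We have $dy/ds=p\cos\omega t+\omega q\sin\omega t$, which is constant between reflections. At a reflection on facet $i$ we have $\langle\nu_i,q\rangle=b_i$. The momentum loses a positive multiple of $\nu_i$, and the mean of the incoming and outgoing momenta is orthogonal to $\nu_i$. These three facts give (2). □

**Theorem 1.** *A trajectory of length $\Lambda$ and duration $t$, with $\omega t\le3/2$, has at most*
$$(1+2\Lambda/r)\,(6mD/r)^{2n+2}$$
*reflections.*

*Proof.* We construct a hyperplane arrangement in which no two reflections fall in the same cell.

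Cut the trajectory into at most $1+2\Lambda/r$ arcs of length at most $r/2$. Consider one arc, starting at $q_*$, and number its reflections $1,\dots,J$. Put $R=2D/r\ge4$ and $e=(q_*-o)/D$, so that $|e|\le1$. If the arc hits facet $i$ at $q$, then $\langle\nu_i,q-o\rangle\ge r$, and therefore $\langle\nu_i,e\rangle\ge1/R$.

Define linear forms on $\mathbb R^{n+1}$, and one point per reflection, by
$$\ell_i(w,\theta)=b_i\theta-\langle\nu_i,w\rangle,\qquad z_j=(w_j,g'(s_j)).$$
Fix $1\le\alpha<\beta\le J$. Sums below run over $\alpha<j\le\beta$. Let $I=\sum\lambda_j$ and $d=|w_\alpha-w_\beta|$. As in [14], taking the scalar product with $e$ gives
$$d\ge I/R>0.\tag{3}$$

Let $\bar w_j=(w_{j-1}+w_j)/2$. Since $b_i\ge0$ and $g'$ is nondecreasing, (2) gives
$$\ell_{i_j}(z_\alpha)\le\langle\nu_{i_j},\bar w_j-w_\alpha\rangle\le I,\qquad \ell_{i_j}(z_\beta)\ge\langle\nu_{i_j},\bar w_j-w_\beta\rangle\ge-I.\tag{4}$$
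For any vector $v$, we have $2\lambda_j\langle\nu_{i_j},\bar w_j-v\rangle=|w_{j-1}-v|^2-|w_j-v|^2$. Summing with $v=w_\alpha$, and then with $v=w_\beta$, yields
$$\sum\lambda_j\ell_{i_j}(z_\alpha)\le-\frac{d^2}2,\qquad \sum\lambda_j\ell_{i_j}(z_\beta)\ge\frac{d^2}2.\tag{5}$$

Let $B=\lfloor2R^2\rfloor+1$. The *type* of a point of $\mathbb R^{n+1}$ is the list of signs, in $\{-,0,+\}$, of the forms
$$B\ell_i-h\ell_k,\qquad 1\le i,k\le m,\quad h\in\{-B,\dots,B\}.$$
Suppose that $z_\alpha$ and $z_\beta$ have the same type. Taking $h=0$ and $h=\pm B$ shows that the signs of the $\ell_i$, and the order of the $|\ell_i|$, agree at the two points. Hence a single index $k$ maximizes $|\ell_i|$ over $i\in\{i_{\alpha+1},\dots,i_\beta\}$ at both points. The maxima $A_\alpha$ and $A_\beta$ are positive by (5). Since $\ell_k$ has the same sign at both points, (4) gives $\min(A_\alpha,A_\beta)\le I$.

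The two values of $\ell_{i_j}/\ell_k$ lie in $[-1,1]$ and compare in the same way with every $h/B$. They therefore differ by at most $1/B$. With (5), we obtain
$$\frac{d^2}{2I}\le\frac{d^2}2\Big(\frac1{A_\alpha}+\frac1{A_\beta}\Big)\le\sum\lambda_j\Big(\frac{\ell_{i_j}(z_\beta)}{A_\beta}-\frac{\ell_{i_j}(z_\alpha)}{A_\alpha}\Big)\le\frac IB.$$
By (3) this forces $B\le2R^2$, a contradiction. So $z_1,\dots,z_J$ have distinct types.

A family of $F$ linear forms on $\mathbb R^{n+1}$ has at most $\sum_{i\le n+1}2^i\binom Fi\le(2F+1)^{n+1}$ sign patterns. This follows by induction, since a new hyperplane adds at most two cells for each cell of the arrangement induced on it. Here $F=m^2(2B+1)$, so that $2F+1\le9m^2R^2=(6mD/r)^2$. □

We next show that trajectories sharing an itinerary do not focus. Fix $x\in K$ and a word $\iota=(i_1,\dots,i_J)$, possibly empty. Let $\Omega_\iota$ be the set of pairs $(p,t)$, with $t>0$ and $\omega t<3/2$, such that the first $J$ reflections from $(x,p)$ follow $\iota$ and occur strictly before $t$. Let $X_\iota(p,t)$ be the position at time $t$ when the walls are ignored after these $J$ reflections. By transversality and the implicit function theorem, $\Omega_\iota$ is open and $X_\iota$ is smooth.

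The next lemma adapts two properties of semi-dispersing billiards: uniqueness for a given itinerary [15], and expansion of wave fronts [19].

**Lemma 2.** *For fixed $t$, the map $p\mapsto X_\iota(p,t)$ is injective. All singular values of its differential are at least $S(t)=\sin(\omega t)/\omega$.*

*Proof.* *Injectivity.* Take two trajectories with the same word and the same endpoint, and mark the second with tildes. In the variables of Lemma 1, let $(s_0,y_0)$ and $(s_{J+1},y_{J+1})$ be the common ends. Put $d_j=s_{j+1}-s_j>0$ and $\mathcal A=\frac12\sum_{j=0}^Jd_j|w_j|^2$. Expanding the square, summing by parts and using (2), we get
$$\begin{aligned}
\tilde{\mathcal A}-\mathcal A-\frac12\sum_{j=0}^J\tilde d_j|\tilde w_j-w_j|^2
&=\sum_{j=1}^J\Big[\langle w_{j-1}-w_j,\tilde y_j-y_j\rangle-\frac{|w_{j-1}|^2-|w_j|^2}2(\tilde s_j-s_j)\Big]\\
&=\sum_{j=1}^J\lambda_jb_{i_j}\big[g(\tilde s_j)-g(s_j)-g'(s_j)(\tilde s_j-s_j)\big]\ \ge\ 0.
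\end{aligned}$$
Exchange the two trajectories and add. This gives $\sum(d_j+\tilde d_j)|\tilde w_j-w_j|^2\le0$, so the initial momenta $w_0$ and $\tilde w_0$ coincide.

*Expansion.* Let $(\xi,\zeta)$ be the derivative of $(q,p)$ with respect to the initial momentum, in a unit direction. Between reflections $\ddot\xi=-\omega^2\xi$. Hence $z=|\xi|$ satisfies $\ddot z\ge-\omega^2z$ while it is positive.

Consider a reflection on a facet $(\nu,b)$, with incoming normal speed $v>0$. The derivative of the contact time is $-\langle\nu,\xi\rangle/v$, and the normal component of the force is $-\omega^2b$. Differentiating the reflection law gives
$$\xi^+=\mathsf R\xi,\qquad \zeta^+=\mathsf R\zeta-\frac{2\omega^2b}v\langle\nu,\xi\rangle\nu,\qquad\text{where }\mathsf R=I_n-2\nu\nu^{\mathsf T}.$$
Thus $|\xi^+|=|\xi|$ and $\langle\xi^+,\zeta^+\rangle=\langle\xi,\zeta\rangle+2\omega^2b\langle\nu,\xi\rangle^2/v$. So $z$ is continuous, and the jumps of $\dot z$ are nonnegative.

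It follows that $\dot zS-z\dot S$ is nondecreasing while $z>0$. Before the first reflection $z=S$, so this quantity starts at zero. Therefore $z/S$ is nondecreasing, $z$ never vanishes, and $z\ge S$. □

**Lemma 3.** *For every $x\in K$ and almost every $p$, the trajectory from $(x,p)$ exists for all $t$ with $\omega|t|<3/2$.*

*Proof.* By time reversal it suffices to consider $t>0$. Reflections do not accumulate, by Theorem 1 and (1). A trajectory can therefore stop only at a contact $X_\iota(p,t)$ which is not regular, for one of countably many words $\iota$.

By Lemma 2, $X_\iota$ is a submersion. The preimage of the intersection of two facet hyperplanes is thus a manifold of dimension $n-1$, whose projection on the variable $p$ is negligible. The preimage of one hyperplane is a manifold of dimension $n$, and tangential contacts are critical points of its projection on $p$. The corresponding momenta are negligible by Sard's theorem. □

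## 2.3 Convergence result

**Definition 1** ([5])**.** *The set $K$ is $(k,\alpha,\mu)$-small for a kernel $P$ if $P^k(x,\cdot)\ge\alpha\mu$ for all $x\in K$, where $\mu$ is a probability measure.*

Write $H(\rho)=\int\log(d\rho/d\pi)\,d\rho$ for the relative entropy, and $W$ for the quadratic Wasserstein distance. Fix any $\tau$ such that Talagrand's inequality
$$W(\rho,\pi)^2\le2\tau^2H(\rho)\tag{6}$$
holds for all $\rho$, and set
$$\kappa=1+\tau^2/T^2,\qquad\eta=10^{-6}\kappa^{-2}.$$

**Remark 2.** *One may always take $\tau^2=\min(\omega^{-2},2D^2)$. In the unit cube one may take $\tau^2=\min(\omega^{-2},2)$.*

This follows from standard facts [20, 21]. A potential with Hessian at least $\tau^{-2}I_n$ on a convex set gives a log-Sobolev inequality with constant $\tau^2$. A perturbation of the potential with oscillation $b$ multiplies this constant by at most $e^b$. The log-Sobolev inequality tensorizes, and it implies (6). For the bound $2D^2$, use the perturbation $|q|^2/(2D^2)$. For the cube, apply the result to each coordinate.

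**Definition 2.** *An integer $N\ge1$ is a reflection budget if, for every $x\in K$, the trajectory from $x$ with momentum $p\sim\mathcal N(0,I_n)$ has more than $N$ reflections in $[0,T]$ with probability at most $\eta$.*

**Theorem 2.** *Let $K$ be a polytope whose closure contains the origin, let $\pi\propto e^{-\omega^2|q|^2/2}1_K$, and assume $\omega T\le\sqrt2$. Let $N$ be a reflection budget, $N\le M\le\infty$ and $0<\epsilon<1$. If*
$$k\ \ge\ C\Big[\log(nN\log m)+\kappa\log\frac{2+D/T}\epsilon\Big],\tag{7}$$
*then $K$ is $(k,1-\epsilon,\pi)$-small for $P_M$. In particular, $\|P_M^k(x,\cdot)-\pi\|_{TV}\le\epsilon$ for every $x\in K$.*

*Proof.* By Lemma 2, mass can concentrate only through the superposition of different itineraries. Counting them bounds the entropy after one step by roughly $N\log m$. The entropy then decreases geometrically, by Lemmas 4 and 5 below.

**From a point to a bounded density.** Call a step *good* if $L\ge T/2$ and the move is accepted with at most $N$ reflections. By Lemma 3, from any point a step is good with probability at least $(1-\eta)/2\ge1/3$.

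Fix $L\in[T/2,T]$. Since $\omega L\le\sqrt2$, we have $S(L)\ge L/2\ge T/4$. The density of $p$ is at most $2^{-n}$. By Lemma 2, each itinerary therefore contributes at most $(2/T)^n$ to the Lebesgue density of the endpoint. There are at most $m^{N+1}$ itineraries of length at most $N$. Moreover, the density of $\pi$ is at least $e^{-D^2/T^2}D^{-n}$ on $K$. Conditionally on a good step, from any point, the law of the endpoint is thus at most $e^{H_0}\pi$, where
$$H_0=\log3+(N+1)\log m+n\log(1+2D/T)+D^2/T^2.$$

The property $\rho\le e^{H_0}\pi$ is preserved by mixtures and by $P_M$. Choose $k_1=O(\log(2/\epsilon))$ with $(2/3)^{k_1}\le\epsilon/4$. Conditioning on the index of the first good step gives, for each $x$, a probability measure $\rho_x$ such that
$$P_M^{k_1}(x,\cdot)\ge(1-\epsilon/4)\rho_x,\qquad\rho_x\le e^{H_0}\pi.\tag{8}$$

**Decay of the entropy.** Let $\rho$ have a bounded density with respect to $\pi$. Write $H=H(\rho)$ and $\Delta=H-H(\rho P_\infty)\ge0$. Lemma 4 states that
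$$H\le6\Delta+2\sqrt{2\Delta}\;W(\rho,\pi)/T.$$
Since $W\le D$, the last term is at most $2\Delta+D^2/T^2$. By (6), it is also at most $H/2+8\tau^2\Delta/T^2$. Hence
$$\Delta\ge\max\Big(\frac{H-D^2/T^2}8,\ \frac H{16\kappa}\Big).$$

The rejection probability of $P_M$ is at most $\eta$ at every point, and $12\eta\log(e/\eta)\le24\sqrt\eta\le1/(32\kappa)$. Lemma 5 thus gives $H(\rho P_M)\le H-\Delta+H/(32\kappa)$. Consequently
$$H(\rho P_M)\le\Big(1-\frac1{32\kappa}\Big)H,\qquad\text{and}\qquad H(\rho P_M)\le\frac{31}{32}H\quad\text{if }H\ge\frac{2D^2}{T^2}.$$

Start from $\rho_x$. After $\lceil32\log H_0\rceil$ steps, the entropy is at most $\max(1,2D^2/T^2)$. After $O\big(\kappa\log((2+D/T)/\epsilon)\big)$ further steps, it is at most $\epsilon^2/8$. Pinsker's inequality and (8) then give
$$\sup_{x\in K}\|P_M^{k_0}(x,\cdot)-\pi\|_{TV}\le\epsilon/2,\tag{9}$$
with $k_0$ at most a constant times the bracket in (7).

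**Minorization.** We conclude with the reversibility argument of Aldous and Diaconis [23]. By (9), $P_M^{k_0}(x,\cdot)\ge u\pi$ for some function $0\le u\le1$ with $\int u\,d\pi\ge1-\epsilon/2$. Again by (9), $P_M^{k_0}u\ge1-\epsilon$ everywhere. For any measurable $A$,
$$P_M^{2k_0}(x,A)\ge\int u\,P_M^{k_0}1_A\,d\pi=\int_AP_M^{k_0}u\,d\pi\ge(1-\epsilon)\pi(A).$$
Since $\pi$ is invariant, this inequality persists for all $k\ge2k_0$. □

### 2.3.1 Lemmas used in the proof

The first lemma rests on Lu's Wasserstein acceleration inequality [9, Lemma 4.1], and on the time averaging that Mitra et al. [11] use for HMC in $\mathbb R^n$. Their regularity assumptions exclude reflections, so we give a full proof.

We use the theorems of Brenier and McCann [22, Theorems 2.12 and 4.8]. Between two densities $f$ and $f'$ with finite second moments, the optimal transport is the gradient of a convex function $\varphi$. The absolutely continuous part $A$ of its Hessian satisfies $f=f'(\nabla\varphi)\det A$, $f$-almost everywhere.

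**Lemma 4.** *Let $\rho$ have a bounded density with respect to $\pi$, and let $\Delta=H(\rho)-H(\rho P_\infty)$. Then*
$$H(\rho)\le6\Delta+2\sqrt{2\Delta}\;W(\rho,\pi)/T.$$

*Proof.* Write $H=H(\rho)$, and let $h$ denote differential entropy. Let $(q_t,p_t)$ be the trajectory started from $\rho\otimes\mathcal N(0,I_n)$. By Lemma 3, it exists almost surely on a fixed neighborhood of $[-T,T]$, and
$$dp_t=-\nabla U(q_t)\,dt-\sum_j\mu_j\nu_{i_j}\delta_{t_j},\qquad\mu_j>0.$$
Reflection $j$ decreases $\langle q_t-o,p_t\rangle$ by at least $r\mu_j$. Between reflections, the derivative of this quantity is $|p_t|^2-\langle q_t-o,\nabla U(q_t)\rangle$. Together with (1), this shows that $\mathbb E\sum_j\mu_j<\infty$.

**Smoothing.** Let $\delta>0$ be small. Let $\sigma$ have a smooth even density $\chi$ supported in $[-\delta,\delta]$. Let $Y$ have density $\gamma(x)\propto\exp(-\sqrt{1+|x|^2/\delta^2})$. Take $\sigma$, $Y$ and the trajectory independent, and put
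$$X_t=q_{t+\sigma}+Y,\qquad V_t=p_{t+\sigma}.$$
Let $f_t$ be the density of $X_t$. Let $u_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of $V_t$ given $X_t=x$. Finally, let
$$F_t(x)=\mathbb E\int\chi(s-t)\,\gamma(x-q_s)\,dp_s.$$

Every derivative of $\gamma$ is bounded by a multiple of $\gamma$, and $\gamma(x-q)$ is comparable to $\gamma(x)$ uniformly for $q\in\overline K$. So $f_t$ is comparable to $\gamma$, and $u$, $\Sigma$ and $F/f$ are smooth and bounded, with bounded derivatives. Integration by parts in $s$ gives
$$\partial_tf+\operatorname{div}(fu)=0,\qquad f\,(\partial_tu+u\cdot\nabla u)=F-\operatorname{div}(f\Sigma).\tag{10}$$

**Entropy balance.** Define the continuous function
$$\Delta_t=H-\big[\mathbb EU(q_{t+\sigma})-h(X_t)+\log Z\big].$$
Conservation of energy gives
$$\int(|u|^2+\operatorname{tr}\Sigma)f=n+2\mathbb EU(q_0)-2\mathbb EU(q_{t+\sigma}).$$
The flow preserves Lebesgue measure, and Gaussians maximize entropy for a given covariance. Therefore
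$$h(q_0)+h(p_0)=h(X_t,V_t\mid\sigma,Y)\le h(X_t,V_t)\le h(X_t)+h(p_0)+\frac12\int f\log\det\Sigma.$$
Since $H=\mathbb EU(q_0)-h(q_0)+\log Z$, these two relations combine into
$$\int\big(|u|^2+\operatorname{tr}\Sigma-n-\log\det\Sigma\big)f\le2\Delta_t.\tag{11}$$
As $\operatorname{tr}\Sigma\ge n+\log\det\Sigma$, we get in particular $0\le\int|u|^2f\le2\Delta_t$.

**Second derivative of the distance.** Let $d(t)=\frac12W(f_t,\pi)^2$. Fix $t$, and let $\nabla\varphi$ be the optimal map from $f_t$ to $\pi$, with $A$ as above. Then $\nabla\varphi\in\overline K$ almost everywhere, and
$$\int f\log\det A=\int U\,d\pi+\log Z-h(X_t).\tag{12}$$

Moving $x$ along the flow of $u$, while keeping $\nabla\varphi(x)$ fixed, couples $f_{t'}$ with $\pi$. This coupling is optimal at $t'=t$. By (10), the upper second symmetric derivative of $d$ therefore satisfies
$$\overline D^2d(t)\le\int|u|^2f-\int\langle x-\nabla\varphi,\operatorname{div}(f\Sigma)\rangle+\int\langle x-\nabla\varphi,F\rangle.\tag{13}$$

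Integrate the second term by parts. There is no contribution at infinity, since $\nabla\varphi$ is bounded and $f\Sigma$ decays exponentially with its derivatives. The singular part of the Hessian of $\varphi$ is positive semidefinite, so
$$-\int\langle x-\nabla\varphi,\operatorname{div}(f\Sigma)\rangle\le\int\big(\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma A)\big)f\le\int\big(\operatorname{tr}\Sigma-n-\log\det\Sigma-\log\det A\big)f.$$

For the third term, let $G(q)=\mathbb E\nabla\varphi(q+Y)\in\overline K$. Since $Y$ is centered,
$$\int\langle x-\nabla\varphi,F\rangle=\mathbb E\int\chi(s-t)\langle q_s-G(q_s),dp_s\rangle.$$
Each reflection contributes a nonpositive amount, because $\langle q-G(q),\nu_i\rangle\ge0$ on facet $i$. By convexity of $U$, the remaining contribution is
$$\mathbb E\langle\nabla\varphi(X_t)-q_{t+\sigma},\nabla U(q_{t+\sigma})\rangle\le\int U\,d\pi-\mathbb EU(q_{t+\sigma}).$$
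Inserting these bounds, (11) and (12) into (13), we obtain
$$\overline D^2d(t)\le2\Delta_t-(H-\Delta_t)=3\Delta_t-H.$$

**Integration in time.** By Schwarz's theorem on symmetric derivatives, the continuous function
$$t\mapsto d(t)-\int_0^t(t-s)(3\Delta_s-H)\,ds$$
is concave. It is even by time reversal, and hence maximal at $0$. With $\bar\Delta=T^{-1}\int_0^T\Delta_t\,dt$, this gives
$$d(T)-d(0)\le3T^2\bar\Delta-T^2H/2.$$
On the other hand, $W(f_0,f_T)\le\int_0^T\|u_t\|_{L^2(f_t)}\,dt\le T\sqrt{2\bar\Delta}$. The triangle inequality then gives
$$d(T)-d(0)\ge-W(f_0,\pi)\,T\sqrt{2\bar\Delta}.$$
Therefore $H\le6\bar\Delta+2\sqrt{2\bar\Delta}\;W(f_0,\pi)/T$.

Finally let $\delta\to0$. Then $W(f_0,\pi)\to W(\rho,\pi)$. For an independent $L\sim\mathrm{unif}(0,T)$, concavity of $h$ gives
$$\bar\Delta\le H-\big[\mathbb EU(q_{L+\sigma})-h(X_L)+\log Z\big].$$
Now $X_L\to q_L$ in $L^2$, and $h$ is upper semicontinuous under this convergence. Since $q_L$ has law $\rho P_\infty$, we conclude that $\limsup\bar\Delta\le\Delta$. □

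The second lemma shows that rare rejections cost only a small fraction of the entropy.

**Lemma 5.** *Suppose that $P_M$ rejects with probability at most $\eta\le1/2$ from every point. For $\rho$ with bounded density with respect to $\pi$,*
$$H(\rho P_M)\le H(\rho P_\infty)+12\eta\log(e/\eta)\,H(\rho).$$

*Proof.* Let $\Phi(u)=u\log u-u+1\ge0$. We first prove that, for $u,z\ge0$,
$$\Phi(u)-\Phi\big((1-\eta)u+\eta z\big)\le\eta\log(e/\eta)\,\big(4\Phi(u)+\Phi(z)\big).\tag{14}$$
We use Young's inequality $(z-1)t\le\Phi(z)+e^t-1-t$, and the Taylor bound $(u-1)^2\le2\max(1,u)\Phi(u)$.

If $u\ge1$, convexity bounds the left side of (14) by $\eta(u-z)\log u$. Young's inequality with $t=-\log u$ gives
$$(u-z)\log u\le\Phi(u)+(u-1)^2/u+\Phi(z)\le3\Phi(u)+\Phi(z).$$

If $u<1$, we may assume $z\ge1$. Indeed, replacing $z<1$ by $1$ increases the left side and decreases the right side. For $0<s\le1$, the weighted arithmetic-geometric mean inequality gives $u+s(z-u)\ge u+s(1-u)\ge s^{1-u}$. The left side of (14) is thus
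$$-\int_0^\eta(z-u)\log\big(u+s(z-u)\big)\,ds\le(z-u)(1-u)\,\eta\log(e/\eta).$$
Young's inequality with $t=1-u$, together with $e^t-1-t\le t^2$, gives
$$(z-u)(1-u)\le2(1-u)^2+\Phi(z)\le4\Phi(u)+\Phi(z).$$
This proves (14).

Split $P_\infty=P^{\le}+P^{>}$ according to whether the move has at most $M$ reflections. The rejection probability is $\beta=P^>1\le\eta$, and $P_M=P^\le+\beta\,\mathrm{Id}$. All these kernels are symmetric with respect to $\pi$. With $f=d\rho/d\pi$, set
$$u=\frac{P^\le f}{1-\beta},\qquad z=\frac{P^>f+(\eta-\beta)u}\eta.$$
The densities of $\rho P_M$ and $\rho P_\infty$ are $(1-\beta)u+\beta f$ and $(1-\eta)u+\eta z$. By convexity,
$$H(\rho P_M)\le\int\Phi(u)\,d\pi+\eta H(\rho).$$
Jensen's inequality gives $\Phi(u)\le2P^\le\Phi(f)$ and $\eta\Phi(z)\le P^>\Phi(f)+\eta\Phi(u)$. By symmetry of the kernels,
$$\int\Phi(u)\,d\pi\le2H(\rho),\qquad\int\Phi(z)\,d\pi\le3H(\rho).$$
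Integrating (14) now gives $\int\Phi(u)\,d\pi\le H(\rho P_\infty)+11\eta\log(e/\eta)H(\rho)$, and the lemma follows. □

# 3 Application: mixing times from the worst starting point

## 3.1 Arbitrary polytopes

**Corollary 1.** *Let $K$, $\pi$ and $T$ be as in Theorem 2, with $T\le D$. Let $M=\infty$, or more generally $M\ge N_0$, where*
$$N_0=\Big\lceil\Big(1+\frac{2D}r\big(\sqrt{n/\eta}+2\big)\Big)(6mD/r)^{2n+2}\Big\rceil.$$
*Then $P_M^k(x,\cdot)\ge(1-\epsilon)\pi$ for all $x\in K$ as soon as*
$$k\ge C\Big[n\log\frac{mD}r+\kappa\log\frac{2+D/T}\epsilon\Big].$$
*For $T=\min(D,\sqrt2/\omega)$, it suffices that $k\ge C\big[n\log(mD/r)+\log((2+\omega D)/\epsilon)\big]$.*

*Proof.* By Markov's inequality, $|p|\le\sqrt{n/\eta}$ with probability at least $1-\eta$. By (1), the trajectory on $[0,T]$ then has length at most $D(\sqrt{n/\eta}+2)$. Theorem 1 shows that $N_0$ is a reflection budget. Since $\log N_0=O(n\log(mD/r)+\log\kappa)$, Theorem 2 gives the first claim. For $T=\min(D,\sqrt2/\omega)$, Remark 2 gives $\kappa\le3$, and $D/T\le1+\omega D$. □

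**Remark 3.** *For the Gaussian $e^{-a|q|^2}$, the rule of [1, Section 3.3] is $T=\min(1,a^{-1/2})$. Here $\omega^2=2a$, so the condition $\omega T\le\sqrt2$ always holds. For $a\ge1$, Remark 2 gives $\kappa\le3/2$, whatever the shape of the polytope.*

## 3.2 Cube: the conjecture on the mixing time

It is conjectured in [1, Section 3.5] that, with the rule of Remark 3, $C\log(n/\epsilon)$ steps suffice in the cube for every $a$ and every starting point.

**Theorem 3.** *Let $K=(0,1)^n$, $\pi\propto e^{-a|q|^2}1_K$ with $a\ge0$, and $T=\min(1,a^{-1/2})$.*

1. *If $Cn\le M\le\infty$ and $k\ge C\log(n(1+a)/\epsilon)$, then $P_M^k(x,\cdot)\ge(1-\epsilon)\pi$ for all $x\in K$.*
2. *For any $M$, if $k\ge1$, $7^k\le(2a)^{1/4}/8$ and $x_1=1/2$, then $\|P_M^k(x,\cdot)-\pi\|_{TV}\ge0.99$.*
3. *For $a=0$ and $M=\infty$, reaching total variation distance $\epsilon\le1/2$ from every point requires $k\ge c\log(n/\epsilon)-C$.*

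The second statement disproves the conjecture. The first proves it whenever $a$ is bounded by a fixed power of $n$.

*Proof.* 1. Along a trajectory, the coordinates evolve separately. By (2), after a reflection on facet $i$, the slack $b_ig(s)-\langle\nu_i,y\rangle$ has a positive derivative. It stays convex until the same coordinate reflects again. The reflections of one coordinate therefore alternate between $0$ and $1$.

Coordinate $i$ has speed at most $|p_i|+\omega$, so it reflects at most $1+|p_i|+\sqrt2$ times. The expected total is at most $4n$, and $N=\lceil4n/\eta\rceil$ is a reflection budget. Remark 2 gives $\kappa\le3$, so $N=O(n)$. Since $m=2n$ and $D/T\le\sqrt{n(1+a)}$, Theorem 2 gives the claim.

2. The hypothesis reads $7^k\le\sqrt\omega/8$. With probability at least $1-k/\omega$, the first coordinates of all $k$ momenta are at most $\sqrt\omega$ in absolute value. Work on this event, and let $z_j$ be the first coordinate of the position after $j$ steps.

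By induction, this coordinate stays below $1/2+k/\sqrt\omega<1$ along all the trajectories. A step thus either leaves it unchanged, or maps $z$ to $|z\cos\omega L+p_1\sin(\omega L)/\omega|$. Since $\cos\sqrt2>1/7$, we have $z_j\ge z_{j-1}/7-\omega^{-1/2}$. Hence
$$z_k\ge\tfrac12\,7^{-k}-\tfrac76\,\omega^{-1/2}\ge2\omega^{-1/2}.$$
Under $\pi$ we have $\mathbb Eq_1^2\le\omega^{-2}$, so the event $q_1\ge2\omega^{-1/2}$ has probability at most $1/(4\omega)$. The distance is at least $1-k/\omega-1/(4\omega)$. This exceeds $0.99$, because $k\le\sqrt\omega/8$ and $\sqrt\omega\ge56$.

3. Start from $(1/3,\dots,1/3)$. Given the travel times, the coordinates after $k$ steps are independent Gaussians of variance at most $k$, folded into $(0,1)$. Let $\psi$ be the cosine of period $2$ with $\psi(0)=1$. It is invariant under folding, so each $\psi(q_i)$ has conditional mean at least $\mu=e^{-5k}/2$. Its mean under $\pi$ is zero.

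The distance is therefore at least $\mu/2$. By Chebyshev's inequality for $n^{-1}\sum_i\psi(q_i)$, it is also at least $1-8/(n\mu^2)$. Distance at most $\epsilon\le1/2$ thus forces $\mu\le\min(2\epsilon,4/\sqrt n)$, which gives the claim. □

## 3.3 Curved boundaries: no polynomial bound

On a domain with piecewise smooth boundary, the walk of [1] rejects the trajectories which hit a singular point. Lemma 3 makes this rule harmless in a polytope. A curved mirror, however, can send almost all trajectories from a given point to a ridge.

**Proposition 1.** *For all large $n$, there is a convex domain $Q\subset\mathbb R^n$ with piecewise smooth boundary, contained in the unit ball and containing a ball of radius $1/10$, with the following property. For the uniform target, $T=1$ and any $M\le\infty$, some $x\in Q$ satisfies $\|P_M^k(x,\cdot)-\pi\|_{TV}\ge1-ke^{-cn}$ for all $k$.*

*Proof.* Consider the planar ellipse through $(1,0)$ with foci $(0,0)$ and $(4,4)$. Near $(1,0)$, it is the graph of a convex function whose slope at $1$ is $1/2$. Extend a sufficiently short arc around this point by its end tangents, obtaining a function $f_1$. For $t\ge0$, set
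$$f(t)=\max\{-1/4,\ f_1(t),\ 2t-4,\ 3t-8\}.$$
This function is convex, nondecreasing and $3$-Lipschitz, with $f(0)<0$. Its graph follows the ellipse near $(1,0)$ and has a corner at $(4,4)$. With $\delta=e^{-n}$, let
$$Q=B(0,1)\cap\delta\,\{(y,z)\in\mathbb R^{n-1}\times\mathbb R:\ z>f(|y|)\}.$$
It contains $B(0,1)\cap\{z>3|y|\}$, and hence a ball of radius $1/10$.

Take $x=0$. For a small constant $c_0$, a trajectory with $|p_z|\le c_0|p_y|$ first hits the elliptic arc in its meridian half-plane. It is reflected towards the second focus. By convexity it meets no other boundary point on the way, so it reaches the ridge after a total length $6\delta$.

The step is thus rejected whenever $|p_z|\le c_0|p_y|$, $|p|\ge1$ and $L>6\delta$. By Gaussian tail bounds, this event has probability at least $1-e^{-cn}$. Hence $P_M^k(x,\{x\})\ge1-ke^{-cn}$, whereas $\pi(\{x\})=0$. □

# 4 Conclusion

For the uniform and centered isotropic Gaussian targets of polytope volume calculations, we have made the uniform ergodicity theorem of [1] quantitative. With a suitable travel time and a large enough cap, the mixing time from any point is logarithmic in the reflection budget. In every polytope, it is at most linear in the dimension, up to logarithms of the parameters. For the cube, this gives the corrected form of the mixing conjecture of [1].

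Three questions remain open here. We do not know whether the term $n\log(mD/r)$ of Corollary 1 can be made polylogarithmic. Our proofs do not cover other potentials, or Gaussians centered outside the polytope, since Theorem 1 and Lemma 2 use the harmonic force and the condition $b_i\ge0$. Finally, our general bound on the cost of one step is exponential in $n$, so these results do not settle the separate conjecture of [1] on the oracle complexity of volume computation.
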